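\documentclass[12pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\topic}[1]{\vspace{.2cm}\noindent{\bf #1}}

\title{A second critical exponent in robust monopoly pricing\\
with mean-dispersion information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller knows the mean and dispersion of a buyer's valuation and posts the price with the best worst-case approximation ratio. Kleer, van Leeuwaarden and Verseveldt express this ratio as the maximum of two curves and propose two candidate prices: the intersection of the curves, and the minimizer of one of them. For the $p$th power deviation they conjecture a single switch between the candidates when $p<2$, and optimality of the intersection when $p\ge2$. We prove the first claim and refute the second. For $p>1$, the intersection is optimal at all dispersion levels if and only if $2\le p\le p^*$, where $p^*\in(3,4)$ is numerically $3.978$. For every $p>p^*$, including the fourth moment, neither candidate is optimal on an interval of dispersion levels. We then turn to general strictly convex, superlinear dispersion functions that are differentiable away from the mean. A symmetric one can make the intersection optimal for all means and dispersion levels only if it grows at a rate between $x^2$ and $x^{p^*}$. The intersection loses at most a factor $4/3$ for symmetric functions whose quotient by $x^2$ is non-decreasing, and the better candidate always loses less than a factor $2$. Examples show that both constants are sharp.
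\end{abstract}

\section{Introduction}
Consider a buyer whose valuation $X$ has mean $3$ and satisfies $\E|X-3|^p=1$. A seller who knows nothing else posts a price $r$, and compares the revenue $r\P(X\ge r)$ with that of a seller who knows the distribution. Two things can go wrong: the item may sell too rarely, or it may sell too cheaply. For every $p>1$ these risks are equally large at $r=2$, where the worst-case ratio of the two revenues equals $2$. For $p=2$ this balanced price is optimal \cite{GPT,CHP}. One might expect the same for larger $p$, because lighter tails leave nature less room. Yet for $p=10$ the price $7/4$ guarantees a ratio below $1.81$, and as $p\to\infty$ the optimal ratio tends to $3/2$.

In this paper we determine when balancing the two risks is optimal, and how much it can lose. The underlying problem is
\begin{equation}\label{eq:main}
R^*=\min_{r>0}R(r),\qquad
R(r)=\sup_{\P\in\mathcal P(\mu,s,\varphi)}\frac{\OPT(\P)}{\REV(r,\P)}.
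\end{equation}
Here $\REV(r,\P)=r\P(X\ge r)$, $\OPT(\P)=\sup_{r'>0}\REV(r',\P)$, and $\mathcal P(\mu,s,\varphi)$ consists of the distributions with $\E X=\mu>0$ and $\E\varphi(X)=s>0$.

\topic{The two-candidate rule.}
Kleer, van Leeuwaarden and Verseveldt \cite{KLV} reduce the supremum in \eqref{eq:main} to two-point distributions. They show that $R$ is the maximum of two curves, which come from the tight bounds for the tail probability and for the conditional expectation. In \cite[Section 4.2]{KLV} they state that the optimal price is either the \emph{intersection price} $r_1$, where the curves meet, or the minimizer $r_2$ of the second curve. For variance, $r_1$ is always optimal. For mean absolute deviation $d$, they find that the optimum passes from $r_1$ to $r_2$ at $d/\mu=2(\sqrt5-2)$.

\topic{Power deviation.}
Suppose that $(\E|X-\mu|^p)^{1/p}=\delta\mu$. On the basis of numerical experiments, \cite[Conjecture 4.1]{KLV} asserts the following.
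\begin{itemize}
\item[(C1)] For $p<2$ there is a finite $t(p)$ such that $r_1<r_2$ and $r_1$ is optimal when $\delta<t(p)$, while $r_2<r_1$ and $r_2$ is optimal when $\delta>t(p)$.
\item[(C2)] For $p\ge2$ and all $\delta$ we have $r_1<r_2$, and $r_1$ is optimal.
\end{itemize}
We prove (C1) for $1<p<2$, and we prove the inequality $r_1<r_2$ in (C2). The optimality claim in (C2) is false, however, and so is the two-candidate rule. The second curve can have a further local minimum to the left of the intersection, and the optimal price can lie there. For $p=4$ this happens only when $\delta$ is between about $0.170$ and $0.196$, which is easy to miss numerically.

\topic{Related work.}
Azar and Micali \cite{AM} gave bounds on the approximation ratio under mean-variance information. The exact optimum for a posted price is due to Giannakopoulos et al.\ \cite{GPT} and Chen et al.\ \cite{CHP}. After \cite{KLV}, van Eck et al.\ \cite{EKL} solved the inner problem for general dispersion together with a maximum valuation. Their optimal prices are in closed form for variance and partly implicit otherwise. Other extensions randomize the price, either for the ratio \cite{GPT,WLZ} or for absolute revenue \cite{EKL2}. We keep the deterministic model of \cite{KLV}. To our knowledge the conjecture has remained open, and no bounds were known on what the candidates can lose.

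\topic{Contributions.}
All results assume the conditions on $\varphi$ used in \cite{KLV}, which we recall in Assumption~\ref{ass}.
\begin{itemize}
\item We settle the conjecture (Theorem~\ref{thm:power}). We give $t(p)$ in terms of the root of one explicit equation, and find a second critical exponent $p^*\in(3,4)$. For each $p>p^*$, both candidates fail on a nonempty bounded interval of values of $\delta$, and $r_1$ is optimal outside that interval.
\item We characterize the symmetric functions $\varphi(x)=\Phi(|x-\mu|)$ for which $r_1$ is optimal for all $\mu$ and $s$ (Theorem~\ref{thm:growth}). All of them satisfy $\lambda^2\le\Phi(\lambda x)/\Phi(x)\le C\lambda^{p^*}$ for $\lambda\ge1$, with $C$ an absolute constant. The exponents $2$ and $p^*$ thus mark how far the mean-variance result extends among symmetric dispersion measures.
\item We find the exact worst-case losses. If $\varphi$ is symmetric and $\Phi(x)/x^2$ is non-decreasing, then $r_1$ loses at most a factor $4/3$ (Theorem~\ref{thm:43}). For every $\varphi$, the better candidate loses less than a factor $2$ (Theorem~\ref{thm:2}). Neither constant can be lowered. In the examples for the factor $2$, the optimal prices can form any prescribed nonempty compact subset of $(0,\mu/4]$.
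\end{itemize}
The last examples rest on a converse to the tail bound of \cite{KLV}. It describes exactly which functions occur as such a bound (Theorem~\ref{thm:real}).

\topic{Outline.}
Section~\ref{sec:two} recalls the two-point reduction and proves the converse. Section~\ref{sec:power} treats power deviation, and Section~\ref{sec:general} treats general dispersion measures. Section~\ref{sec:concl} lists some open questions.

\section{Two-point distributions and their odds}\label{sec:two}
Write $\Phi_\pm(x)=\varphi(\mu\pm x)$ for $x\ge0$. The following is \cite[Assumption 2.2]{KLV}, with the normalization of \cite[Proposition 2.1]{KLV}. It is in force throughout.

\begin{assumption}\label{ass}
The functions $\Phi_\pm:[0,\infty)\to[0,\infty)$ are continuous, strictly convex and differentiable on $(0,\infty)$, with $\Phi_\pm(0)=0$ and $\Phi_\pm(x)/x\to\infty$ as $x\to\infty$.
\end{assumption}

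We call $\varphi$ \emph{symmetric} if $\Phi_-=\Phi_+=:\Phi$.

\subsection{The worst-case ratio}
Let $u,a>0$. The distribution with mean $\mu$ on $\{\mu-u,\mu+a\}$ puts mass $u/(u+a)$ on its upper point. It has dispersion $s$ if and only if
\begin{equation}\label{eq:level}
\frac{a\Phi_-(u)+u\Phi_+(a)}{u+a}=s,
\quad\text{that is,}\quad H_-(1/u)+H_+(1/a)=0,
\end{equation}
where $H_\pm(y)=y\Phi_\pm(1/y)-sy$. We will repeatedly use that the map $f\mapsto yf(1/y)$ is its own inverse and preserves strict convexity on $(0,\infty)$. Each $H_\pm$ is a strictly convex bijection from $(0,\infty)$ to $\R$ with negative derivative. Hence \eqref{eq:level} has a unique solution $a=\alpha(u)$, and $\alpha$ is a differentiable decreasing bijection of $(0,\infty)$. We call
\[
z(u)=u/\alpha(u)
\]
the \emph{odds function}, as it is the ratio of the upper mass to the lower mass. For $0<u<\mu$ define
\[
A(u)=1+\frac1{z(u)},\qquad B(u)=\frac{\mu+\alpha(u)}{\mu-u}.
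\]
The next result is \cite[Proposition 4.1]{KLV}, whose argument goes back to \cite{GPT}. We include the short proof.

\begin{proposition}\label{prop:ratio}
For $0<u<\mu$ we have $R(\mu-u)=\max\{A(u),B(u)\}$. For $r\ge\mu$ we have $R(r)=\infty$.
\end{proposition}
\begin{proof}
Let $r=\mu-u$, and take a feasible $\P$. Put $w=\P(X\ge r)$ and $v=\E(X\mid X\ge r)$. Prices up to $r$ earn at most $r$, and higher prices earn at most $wv$. The ratio is therefore at most $\max\{1/w,v/r\}$.

If $w=1$, this is at most $B(u)$. Otherwise write $\E(X\mid X<r)=\mu-u'$ and $v=\mu+a'$, so that $u'>u$ and $a'>0$. Jensen's inequality gives $a'\le\alpha(u')<\alpha(u)$, and so $w/(1-w)=u'/a'>z(u)$. This proves the upper bound.

The feasible two-point distributions with lower point $\mu-u'$ attain the bound as $u'\downarrow u$. For $r\ge\mu$, let $u'\downarrow0$. Then the revenue tends to $0$, while $\OPT\ge\mu-u'$.
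\end{proof}

These distributions are nonnegative, so $R$ does not change if one requires $X\ge0$. The proof also recovers the tight tail bound $\inf_\P\P(X\ge\mu-u)=z(u)/(1+z(u))$ of \cite{KLV}.

The function $A$ is strictly decreasing, and $B(u)>A(u)$ is equivalent to $u(2+z(u))>\mu$. The curves thus cross exactly once, at the point $u_1$ given by
\begin{equation}\label{eq:cross}
u_1=\frac{\mu}{2+z_1}<\frac\mu2,\qquad z_1=z(u_1).
\end{equation}
The intersection price is $r_1=\mu-u_1$, and $R(r_1)=1+1/z_1$. Every price above $r_1$ is strictly worse than $r_1$, so
\begin{equation}\label{eq:Rstar}
R^*=\min_{u_1\le u<\mu}B(u).
\end{equation}
The second candidate is $r_2=\mu-u_2$, where $u_2$ is a global minimizer of $B$ on $(0,\mu)$. Both minima exist, because $B$ tends to infinity at both endpoints.

\subsection{Which odds functions occur}
For variance we have $z(u)=u^2/\sigma^2$, which gives Cantelli's inequality. In general, convexity is essentially the only restriction. The convexity in the next theorem is akin to that of the reciprocal of the buffered probability of exceedance \cite{MU}. What we need is the converse.

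\begin{theorem}\label{thm:real}
Fix $\mu$. A function $z:(0,\infty)\to(0,\infty)$ is the odds function of some pair $(\varphi,s)$ if and only if it is differentiable and strictly convex, with $z(u)/u\to0$ as $u\downarrow0$ and $z(u)/u\to\infty$ as $u\to\infty$. One can take $s=1$. If moreover $\iota(y)=yz(1/y)$ is an involution, one can take $\varphi$ symmetric.
\end{theorem}
\begin{proof}
For an odds function, $\iota(y)=1/\alpha(1/y)=H_+^{-1}(-H_-(y))$. The function $H_+^{-1}$ is convex and strictly decreasing, and $-H_-$ is strictly concave. So $\iota$ is strictly convex, and hence so is $z$. The limits follow from $z(u)/u=1/\alpha(u)$.

Conversely, let $z$ have the stated properties. Then $\iota$ is a strictly convex bijection of $(0,\infty)$ with negative derivative, and the same holds for $\iota^{-1}$. Define
\[
\Phi_-(u)=u\,\iota(1/u),\qquad \Phi_+(a)=a\,\iota^{-1}(1/a),\qquad \Phi_\pm(0)=0,\qquad s=1.
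\]
These functions satisfy Assumption~\ref{ass}, and they coincide if $\iota=\iota^{-1}$. We have $H_-(y)=\iota(y)-y$ and $H_+(y)=\iota^{-1}(y)-y$, so $H_-(y)+H_+(\iota(y))=0$. By \eqref{eq:level}, the odds function is $u\,\iota(1/u)=z(u)$.
\end{proof}

Pricing involves only $u<\mu$, which leaves room to impose symmetry.

\begin{lemma}\label{lem:ext}
Let $z:(0,1]\to(0,\infty)$ be differentiable and strictly convex, with $z(u)/u\to0$ as $u\downarrow0$ and $z'(1)<1$. Then $z$ is the restriction of the odds function of a symmetric $\varphi$ with $s=1$.
\end{lemma}
\begin{proof}
By convexity, $k:=z(1)<z'(1)<1$. On $[1,\infty)$ the function $\iota(y)=yz(1/y)$ is strictly convex and decreases to $0$. Its graph starts at $P=(1,k)$ with slope $-\sigma$, where $\sigma=z'(1)-k\in(0,1)$. Reflecting the graph in the diagonal defines $\iota$ on $(0,k]$. The reflected part ends at $P'=(k,1)$ with slope $-1/\sigma<-\sigma$.

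The tangents at $P$ and $P'$ meet at $Q=(c,c)$, where $c=(k+\sigma)/(1+\sigma)\in(k,1)$. Join the two parts by the parabolic arc $(1-t)^2P'+2t(1-t)Q+t^2P$, $0\le t\le1$. This arc is symmetric about the diagonal, and its slope increases strictly from $-1/\sigma$ to $-\sigma$. We obtain a differentiable, strictly convex, decreasing involution of $(0,\infty)$. Now apply Theorem~\ref{thm:real} to $u\,\iota(1/u)$.
\end{proof}

\section{Power deviation}\label{sec:power}
In this section $p>1$ and the dispersion constraint is $\E|X-\mu|^p=(\delta\mu)^p$. By scaling we may take $\mu=1$.

\subsection{An explicit form of the problem}
The price enters \eqref{eq:level} implicitly, but the problem becomes explicit when we use the odds $z$, or the upper mass $w=z/(1+z)$, as the variable. Substituting $a=u/z$ in \eqref{eq:level} gives
\begin{equation}\label{eq:n}
u=\frac{\delta}{n(z)},\qquad n(z)=\Big(\frac{1+z^{1-p}}{1+z}\Big)^{1/p},
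\end{equation}
where $n$ decreases strictly from $\infty$ to $0$. A larger $w$ thus corresponds to a lower price. Since $B-1=u/(w(1-u))$, we find
\begin{equation}\label{eq:G}
\frac{\delta}{B-1}=G(w):=N(w)-\delta w,\qquad
N(w)=w\,n(z)=\big(w(1-w)^p+(1-w)w^p\big)^{1/p}.
\end{equation}
So $N$ is the $p$th power deviation of a Bernoulli variable. Positive prices correspond exactly to $G(w)>0$.

Let $w_1$ and $w_2$ be the values of $w$ at $r_1$ and $r_2$. By \eqref{eq:cross}, $w_1$ is determined by
\[
\delta=b(w_1),\qquad b(w)=\frac{n(z)}{2+z},
\]
and $b$ is a continuous, strictly decreasing bijection from $(0,1)$ to $(0,\infty)$. The point $w_2$ maximizes $G$ on $(0,1)$. By \eqref{eq:Rstar}, the optimal prices correspond to the maximizers of $G$ on $[w_1,1)$.

The two-candidate rule would follow if $N$ were concave. This is true only up to $p=3$.

\begin{lemma}\label{lem:shape}
If $p\le3$, then $N$ is strictly concave. If $p>3$, there is a $c\in(0,1/2)$ such that $N''>0$ on $(c,1-c)$ and $N''<0$ on $(0,c)\cup(1-c,1)$.
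\end{lemma}
\begin{proof}
Write $N(w)=(1-w)M(z)$, where $M=(P/(1+z))^{1/p}$ and $P=z+z^p$. Then $N''(w)=M''(z)/(1-w)^3$. Logarithmic differentiation gives
\begin{align*}
p^2P^2(1+z)^2\frac{M''}{M}
&=(1+z)^2\big(pPP''-(p-1)P'^2\big)-2(1+z)PP'+(p+1)P^2\\
&=\big(p(p-1)(p-2)(1+z)^2-2(p+1)z\big)z^{p-1}\\
&\qquad-(p-1)(1+z^{2p})-2p(z+z^{2p-1}).
\end{align*}
Divide by $2z^p$ and put $z=e^\theta$. Then $N''$ has the sign of
\[
T(\theta)=p(p-1)(p-2)(1+\cosh\theta)-(p+1)-(p-1)\cosh p\theta-2p\cosh(p-1)\theta.
\]
For $j\ge1$, the coefficient of $\theta^{2j}/(2j)!$ is $p(p-1)(p-2)-(p-1)p^{2j}-2p(p-1)^{2j}$, which is negative. So the even function $T$ decreases strictly in $|\theta|$, to $-\infty$. The lemma follows from $T(0)=2p^2(p-3)$.
\end{proof}

Next we consider the slope of $G$ at the intersection. Direct differentiation gives
\[
\frac{wN'(w)}{N(w)}=\frac{1-pz+pz^{p-1}-z^p}{p(1+z^{p-1})},
\qquad\text{while}\qquad \frac{wb(w)}{N(w)}=\frac1{2+z}.
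\]
Hence $N'(w)-b(w)$ has the sign of
\begin{equation}\label{eq:E}
E_p(z)=2-p-(2p-1)z-pz^2+pz^{p-1}+(p-2)z^p-z^{p+1}.
\end{equation}
In particular, $G'(w_1)$ has the sign of $E_p(z_1)$. With $\kappa=\kappa(z)=(2+z)/(1+z)$ we can also write
\begin{equation}\label{eq:E2}
\frac{E_p(z)}{1+z}=z^{p-1}(p-\kappa z)-\big(p(1+z)-\kappa\big).
\end{equation}

\begin{lemma}\label{lem:sign}
There is a $p^*\in(3,4)$ such that the following hold.
\begin{itemize}
\item[\rm(i)] For $1<p<2$, the function $E_p$ has a unique positive zero $z_p$. It is positive on $(0,z_p)$ and negative on $(z_p,\infty)$.
\item[\rm(ii)] For $p\ge2$, we have $E_p<0$ on $(0,1]\cup[p,\infty)$.
\item[\rm(iii)] For $2\le p\le p^*$, we have $E_p\le0$ on $(0,\infty)$. Moreover, $E_{p^*}(z^*)=0$ for some $z^*>1$.
\item[\rm(iv)] For $p>p^*$, the set $\{z>0:E_p(z)>0\}$ is a nonempty open interval.
\end{itemize}
\end{lemma}
\begin{proof}
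For $1<p<2$, the function
\[
z^{1-p}E_p(z)=p+(2-p)z^{1-p}-(2p-1)z^{2-p}-(2-p)z-pz^{3-p}-z^2
\]
decreases strictly from $\infty$ to $-\infty$. This proves (i).

Now let $p\ge2$. Since $1<\kappa<2$, the subtracted term in \eqref{eq:E2} exceeds $pz$. The first term is less than $pz$ if $z\le1$, and negative if $z\ge p$. This proves (ii).

For $z>1$, the sign of $E_p(z)$ is that of $z^{p-1}Q_p-1$, where
\[
Q_p=\frac{p-\kappa z}{p(1+z)-\kappa},\qquad
\frac{\partial Q_p}{\partial p}=\frac{\kappa(z^2+z-1)}{(p(1+z)-\kappa)^2}>0.
\]
So $E_p(z)\ge0$ implies $E_{p'}(z)>0$ for all $p'>p$. Furthermore,
\begin{equation}\label{eq:E34}
E_3(z)=-1-5z+z^3-z^4,\qquad E_4(z)=-(z+1)^2(z-2)(z^2-2z-1).
\end{equation}
The continuous function $p\mapsto\max_{1\le z\le p}E_p(z)$ is therefore negative at $3$ and positive at $4$. It has a unique zero $p^*$ in $[2,\infty)$, and it is negative before $p^*$ and positive after. Together with (ii), this gives (iii) and shows that the set in (iv) is nonempty.

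Finally, for $p>3$ the coefficients in \eqref{eq:E}, ordered by exponent, change sign twice. By Descartes' rule of signs for real exponents \cite{Jam}, $E_p$ has at most two positive zeros. With (ii) this gives (iv).
\end{proof}

Solving $E_p(z)=E_p'(z)=0$ numerically gives $p^*\approx3.978$ and $z^*\approx2.19$. These decimal values are not used in any proof.

\subsection{The three regimes}
We can now settle the conjecture.

\begin{theorem}\label{thm:power}
For every $p>1$ and $\delta>0$ the candidate $r_2$ is unique, and the following hold.
\begin{itemize}
\item[\rm(i)] Let $1<p<2$ and
\[
t(p)=\frac1{2+z_p}\Big(\frac{1+z_p^{1-p}}{1+z_p}\Big)^{1/p}.
\]
If $\delta<t(p)$, then $r_1<r_2$ and $r_1$ is the unique optimal price. If $\delta>t(p)$, then $r_2<r_1$ and $r_2$ is the unique optimal price. As $p\uparrow2$, we have $t(p)\sim1/(2\sqrt{2-p})$.
\item[\rm(ii)] If $p\ge2$, then $r_1<r_2$ for all $\delta$.
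\item[\rm(iii)] If $2\le p\le p^*$, then $r_1$ is the unique optimal price for all $\delta$.
\item[\rm(iv)] If $p>p^*$, there is a nonempty open interval $I_p$, bounded away from $0$ and $\infty$, such that $r_1$ is optimal if and only if $\delta\notin I_p$. For $\delta\in I_p$, every optimal price is strictly below both candidates. Each fixed $\delta<(\sqrt5-1)/2$ lies in $I_p$ for all large $p$.
\end{itemize}
\end{theorem}
\begin{proof}
We have $N(w)=N(1-w)$. Also $N'(0+)=\infty$, because $N$ is concave near $0$ and $N(w)\ge w^{1/p}(1-w)$. By Lemma~\ref{lem:shape}, there is a $w_0\le1/2$ such that $N$ is increasing and strictly concave on $(0,w_0]$, has its global maximum at $w_0$, and is non-increasing on $[w_0,1/2]$. Here $w_0=1/2$ if $p\le3$, and $w_0<c$ otherwise. It follows that
\begin{equation}\label{eq:w0}
G(w)<G(w_0)\qquad\text{for }w>w_0.
\end{equation}
So $w_2$ is the unique solution of $N'(w)=\delta$ in $(0,w_0)$.

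\medskip\noindent(i) Here $G$ is strictly concave. Thus $w_2<w_1$ if and only if $G'(w_1)<0$. By Lemma~\ref{lem:sign}(i) this means $z_1>z_p$, that is, $\delta<t(p)$. Likewise $w_2>w_1$ if and only if $\delta>t(p)$. The unique maximizer of $G$ on $[w_1,1)$ is $\max\{w_1,w_2\}$.

For the asymptotics, let $\varepsilon=2-p$. For fixed $x>0$, formula \eqref{eq:E} gives $E_p(x\varepsilon)/\varepsilon\to1-x$ as $\varepsilon\downarrow0$. So $z_p\sim\varepsilon$, and $t(p)\sim\frac12z_p^{(1-p)/p}\sim\frac12\varepsilon^{-1/2}$.

\medskip\noindent(ii) If $w_1>w_0$, then clearly $w_1>w_2$. If $w_1\le w_0$, then $z_1\le1$, so $G'(w_1)<0$ by Lemma~\ref{lem:sign}(ii). Concavity on $(0,w_0]$ again gives $w_1>w_2$.

\medskip\noindent(iii) By Lemma~\ref{lem:sign}(iii), for $w>w_1$ we have $N'(w)\le b(w)<b(w_1)=\delta$. So $G$ decreases strictly on $[w_1,1)$.

\medskip\noindent(iv) The price $r_1$ fails to be optimal exactly when $w_1$ belongs to the open set
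\[
F=\{x\in(0,1):N(w)-N(x)>b(x)(w-x)\text{ for some }w\in(x,1)\}.
\]
This set contains $F_0=\{x:N'(x)>b(x)\}$. By Lemma~\ref{lem:sign}, $F_0$ is a nonempty interval bounded away from $1$. We show that $F$ is an interval by considering three ranges of $x$. In each case we take $\delta=b(x)$.

\emph{Case 1: $x\le w_0$.} As in (ii), $G$ decreases on $[x,w_0]$. By \eqref{eq:w0}, $x\notin F$.

\emph{Case 2: $x\ge1-c$.} Since $N$ is concave on $[x,1)$, we have $x\in F$ if and only if $x\in F_0$.

\emph{Case 3: $w_0<x<1-c$.} Suppose that $x\in F$. The derivative $N'$ is nonpositive on $[w_0,1/2]$, increases on $[1/2,1-c]$, and then decreases to $-\infty$. Since $G'$ is positive somewhere to the right of $x$, there are $k<1-c<l<1$ such that $G$ decreases on $[w_0,k]$, increases on $[k,l]$ and decreases on $[l,1)$. Now $x\in F$ forces $G(l)>G(x)$, and hence $G(l)>G(x')$ for every $x'\in[x,1-c]$. As $b(x')\le\delta$, this gives $[x,1-c]\subset F$.

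Together, the cases show that $F$ is an interval bounded away from $0$ and $1$. Put $I_p=b(F)$. For $\delta\in I_p$ every optimal price is below $r_1$, and $r_1<r_2$ by (ii).

For the last claim, fix $z>(\sqrt5-1)/2$ and let $x=z/(1+z)$. As $N(x)/b(x)-x=z$, we have $x\in F$ if and only if $N(w)/b(x)-w>z$ for some $w>x$. When $p\to\infty$,
\[
N(w)\to\max\{w,1-w\},\qquad b(x)\to b_\infty(z):=\frac1{(2+z)\min\{1,z\}}.
\]
Our choice of $z$ ensures that $1/b_\infty(z)-1>z$. Taking a fixed $w$ close to $1$ shows that $x\in F$ for all large $p$. The values $b_\infty(z)$ fill the interval $(0,(\sqrt5-1)/2)$. So any $\delta$ in this interval lies strictly between two of them, and therefore belongs to the interval $I_p$ for all large $p$.
\end{proof}

\subsection{Two counterexamples}\label{sec:ex}
\topic{The fourth moment.}
Let $p=4$. By \eqref{eq:E34}, $F_0$ corresponds to $2<z<1+\sqrt2$. We have $T(\ln2)=49-771/32-65/2<0$, so $1-c<2/3$. Then $1-c\notin F$ by Case 2, and Case 3 shows that $F=F_0$. Both candidates therefore fail exactly when
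\[
0.1695\ldots=\frac1{3+\sqrt2}\Big(\frac{3+\sqrt2}{7+5\sqrt2}\Big)^{1/4}
<\delta<\frac14\Big(\frac38\Big)^{1/4}=0.1956\ldots.
\]

\topic{The example from the introduction.}
Let $\mu=3$ and $\E|X-3|^p=1$. The distribution on $\{2,4\}$ is feasible and satisfies \eqref{eq:cross}. So $r_1=2$ and $R(r_1)=2$ for all $p$. For $1<u<3$, equation \eqref{eq:level} gives $u^p=(1+z)/(1+z^{1-p})\le1+z$, and hence
\begin{equation}\label{eq:example}
R(3-u)=B(u)\le\frac{3+u/(u^p-1)}{3-u}.
\end{equation}
For $p=10$ and $u=5/4$ we have $u^p>9$, so $R(7/4)<101/56<1.81$. Letting first $p\to\infty$ and then $u\downarrow1$ in \eqref{eq:example} gives $\limsup_pR^*\le3/2$. Since also $R(r)\ge3/r$ for $r\le2$, we conclude that $R^*\to3/2$.

\section{General dispersion measures}\label{sec:general}
We now ask how much of the mean-variance picture holds beyond powers. We first consider exact optimality of $r_1$, and then the loss when it fails.

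\subsection{When the intersection is always optimal}
We say that $\Phi$ has the \emph{intersection property} if, for $\varphi(x)=\Phi(|x-\mu|)$, the price $r_1$ is optimal for all $\mu>0$ and $s>0$.

\begin{theorem}\label{thm:growth}
The function $\Phi$ has the intersection property if and only if
\begin{equation}\label{eq:crit}
\Phi'(za)-(1+z)\Phi'(a)\le\kappa(z)\,\frac{\Phi(za)-\Phi(a)}{a}
\qquad\text{for all }a,z>0.
\end{equation}
There is an absolute constant $C$ such that every such $\Phi$ satisfies
\[
\lambda^2\le\frac{\Phi(\lambda x)}{\Phi(x)}\le C\lambda^{p^*}
\qquad\text{for all }x>0\text{ and }\lambda\ge1.
\]
Neither exponent can be improved.
\end{theorem}
\begin{proof}
Let $a=\alpha(u)$, $z=u/a$ and $m=(\Phi(a)-\Phi(u))/(u+a)$. By \eqref{eq:level}, $s=\Phi(u)+um=\Phi(a)-am$. Implicit differentiation gives
\[
-\alpha'(u)=\frac{a^2}{u^2}\cdot\frac{u\Phi'(u)-\Phi(u)+s}{a\Phi'(a)-\Phi(a)+s}
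=\frac1z\cdot\frac{\Phi'(u)+m}{\Phi'(a)-m},
\]
with positive numerators and denominators. So the inequality in \eqref{eq:crit} at $(a,z)$ is equivalent to $-\alpha'(u)\le1+1/z=A(u)$. Note also that
\[
B'(u)=\frac{B(u)+\alpha'(u)}{\mu-u}.
\]
If \eqref{eq:crit} holds, then for $u>u_1$ we have $B(u)>A(u)\ge-\alpha'(u)$. So $B$ increases on $[u_1,\mu)$, and $r_1$ is optimal.

Conversely, given $a,z>0$, put $u=za$, define $s$ by \eqref{eq:level}, and take $\mu=u(2+z)$. Then $u=u_1$. Optimality of $r_1$ requires $B'(u)\ge0$. Since $B(u)=A(u)$, this is \eqref{eq:crit}.

\medskip\noindent\emph{Lower bound.} Let $z\downarrow0$ in \eqref{eq:crit}. Since $\Phi'\ge0$, we get $a\Phi'(a)\ge2\Phi(a)$. So $\Phi(x)/x^2$ is non-decreasing.

\medskip\noindent\emph{Upper bound.} Take $p=p^*$ and $z=z^*>1$ from Lemma~\ref{lem:sign}(iii). By \eqref{eq:E2},
\[
\gamma:=z^{p-1}(p-\kappa z)=p(1+z)-\kappa>0.
\]
Since $z^2+z>1$, we have $(1+z)(p-\kappa z)<p(1+z)-\kappa$. Therefore $\beta:=(1+z)/z^{p-1}<1$.

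Let $h(x)=\Phi(x)/x^p$ and $J(y)=\int_1^yh(x)\,dx/x$. Multiply \eqref{eq:crit} by $a^{-p}$ and integrate over $a\in[1,y]$, where $y\ge1$. Integration by parts gives
\begin{multline*}
z^{p-1}\big[h(zy)-h(z)+p(J(zy)-J(z))\big]-(1+z)\big[h(y)-h(1)+pJ(y)\big]\\
\le\kappa\big[z^p(J(zy)-J(z))-J(y)\big].
\end{multline*}
Rearranging and dropping the term with $h(1)$, we obtain
\[
z^{p-1}h(zy)-(1+z)h(y)+\gamma\big(J(zy)-J(y)\big)\le z^{p-1}h(z)+\gamma J(z).
\]
Now $J(zy)\ge J(y)$, and $h\le\Phi(z)$ on $[1,z]$. Hence $h(zy)\le\beta h(y)+C_1\Phi(z)$ for all $y\ge1$, with $C_1=1+\gamma\ln z$. Iterating gives $h\le C_1\Phi(z)/(1-\beta)$ on $[1,\infty)$. Thus
\[
\Phi(\lambda z)\le C\lambda^p\Phi(z)\quad\text{for }\lambda\ge1,
\qquad C=\frac{C_1z^p}{1-\beta}.
\]
Condition \eqref{eq:crit} is preserved when $\Phi$ is replaced by $y\mapsto\Phi(xy/z)$. Applying the last bound to this function proves the claim for every $x>0$.

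Finally, $x^2$ and $x^{p^*}$ have the intersection property by Theorem~\ref{thm:power}(iii).
\end{proof}

Condition \eqref{eq:crit} is linear in $\Phi$. So every positive combination of powers in $[2,p^*]$ has the intersection property. On the other hand, the property fails for $\Phi(x)=\cosh x-1$, and for $\Phi(x)=x^2+\varepsilon x^4$ with any $\varepsilon>0$.

\subsection{The loss of the intersection price}
Although (C2) is false, it holds up to a constant factor, and for a larger class than the powers $p\ge2$.

\begin{theorem}\label{thm:43}
Let $\varphi$ be symmetric with $\Phi(x)/x^2$ non-decreasing. Then $R(r_1)\le\frac43R^*$ for all $\mu$ and $s$. The constant cannot be lowered, even for the powers $p\ge2$.
\end{theorem}
\begin{proof}
Sharpness follows from Section~\ref{sec:ex}, where $R(r_1)=2$ and $R^*\to3/2$.

For the bound, rescale so that $\mu=1$, and write $z=z_1$. Then
\[
u_1=\frac1{2+z},\qquad a_1:=\alpha(u_1)=\frac1{z(2+z)},\qquad R(r_1)=1+\frac1z.
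\]
Fix $u\in[u_1,1)$ and let $a=\alpha(u)\le a_1$. By \eqref{eq:Rstar} it suffices to show that $R(r_1)\le\frac43B(u)$.

\emph{Case 1: $z\ge1$.} Since $B(u)\ge1/(1-u_1)$,
\[
\frac{R(r_1)}{B(u)}\le\frac{(1+z)^2}{z(2+z)}=1+\frac1{z(2+z)}\le\frac43.
\]

\emph{Case 2: $z<1$ and $u\ge a_1$.} Now $a_1<1$ and $B(u)\ge1/(1-a_1)$, so
\[
\frac{R(r_1)}{B(u)}\le\frac{(1+z)(z^2+2z-1)}{z^2(2+z)}
=\frac43-\frac{(1-z)(3-z^2)}{3z^2(2+z)}\le\frac43.
\]

\emph{Case 3: $z<1$ and $u<a_1$.} Put $g=\Phi(a_1)/a_1^2$. Since $u,a\le a_1$, we have $\Phi(u)\le gu^2$ and $\Phi(a)\le ga^2$. So \eqref{eq:level} gives $s\le g\,ua$. At $(u_1,a_1)$ the same equation gives $s\ge g\,a_1^2z/(1+z)$. Hence $ua\ge1/(z(1+z)(2+z)^2)$. As $u\ge u_1>1/3$,
\[
B(u)=\frac1{1-u}+\frac{ua}{u(1-u)}\ge\frac32+\frac4{z(1+z)(2+z)^2}.
\]
The right side is at least $\frac34(1+1/z)$ if and only if $(1-z^2)(2+z)^2\le16/3$. This holds because
\[
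\sqrt{1-z^2}\,(2+z)\le(1-z^2/2)(2+z)\le2+z-z^2\le9/4
\]
and $81/16<16/3$.
\end{proof}

Without the growth condition the loss of $r_1$ is unbounded. Take power deviation with $\mu=1$ and $\delta=3/2$, and let $p\downarrow1$. Then $n(z_1)=\delta(2+z_1)>3$, so $z_1^{1-p}>2$ and $R(r_1)>2^{1/(p-1)}$. In contrast, by \eqref{eq:n} the price with odds $z=1/4$ tends to $1/16$, and its ratio stays bounded.

\subsection{The loss of the two-candidate rule}
Allowing both candidates restores a constant guarantee for every dispersion measure.

\begin{theorem}\label{thm:2}
\begin{itemize}
\item[\rm(i)] For all $\varphi$, $\mu$ and $s$, and every choice of $r_2$, we have $\min\{R(r_1),R(r_2)\}<2R^*$.
\item[\rm(ii)] Let $\mu=s=1$, let $\Lambda<2$, and let $K\subset(0,1/4]$ be nonempty and compact. There is a symmetric $\varphi$ for which the set of optimal prices is exactly $K$, and $\min\{R(r_1),R(r_2)\}>\Lambda R^*$ for every choice of $r_2$.
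\end{itemize}
\end{theorem}
\begin{proof}
(i) If $u_2\ge u_1$, then $r_2$ is optimal by \eqref{eq:Rstar}. If $u_2<u_1$, then
\[
R^*\ge B(u_2)>\frac{\mu+\alpha(u_1)}{\mu}=\frac{r_1}{\mu}R(r_1)>\frac12R(r_1).
\]

\medskip\noindent(ii) Choose $\eta\in(0,1/8)$ with $2/(1+4\eta)>\Lambda$. Let $U=\{1-r:r\in K\}$ and $\bar u=\max U$, so that $U\subset[3/4,\bar u]$ and $\bar u<1$. We construct an odds function $z=\varepsilon\zeta$ on $(0,1]$, where $0<\varepsilon<\min\{\eta,1-\bar u\}$ will be taken small. Put
\[
f(u)=\frac{u}{1-\varepsilon-u},\qquad0\le u<1-\varepsilon.
\]
For such an odds function and $0<u<1-\varepsilon$, the difference $B(u)-1/\varepsilon$ has the sign of $f(u)-\zeta(u)$. For $u\ge1-\varepsilon$ we have $B(u)>1/\varepsilon$. We want $\zeta$ to exceed $f$ at a small value of $u$, and to touch $f$ from below on $U$. We build it from two pieces.

\emph{The first piece.} Let $g_1(u)=(1+4\eta)u^2/(u+\eta^2)$. This function is strictly convex, and $g_1(u)/u\to0$ as $u\downarrow0$. Since $(1+4\eta)(1-2\eta)>1+\eta$,
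\begin{equation}\label{eq:g1a}
g_1(\eta)=\frac{(1+4\eta)\eta}{1+\eta}>\frac{\eta}{1-2\eta}>f(\eta).
\end{equation}
Since $g_1(u)<3u/2$ and $f(u)>u/(1-u)$ for $0<u<1-\varepsilon$, we also have
\begin{equation}\label{eq:g1b}
g_1<f\ \text{ on }[1/3,1-\varepsilon),\qquad
g_1<f-1/4\ \text{ on }[1/2,1-\varepsilon).
\end{equation}

\emph{The second piece.} Every closed set is the zero set of a smooth nonnegative function. Fix such a function $\chi$ for $U$, scaled so that $|\chi''|\le1/2$ on $[0,1]$. Let $\tilde f$ be the $C^1$ function on $[0,1]$ that agrees with $f$ to first order on $[3/4,\bar u]$ and has second derivative $1$ elsewhere. As $f''>2$, we have $\tilde f\le f$ on $[0,1-\varepsilon)$. So $g_2=\tilde f-\chi$ is $C^1$ and strictly convex, and $g_2\le f$ with equality exactly on $U$.

As $\varepsilon\downarrow0$, uniformly for $0\le u\le1/2$,
\[
\tilde f(u)\to16u-9+\tfrac12(u-3/4)^2\le-1+9/32.
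\]
Hence $g_2<-1/2$ on $[0,1/2]$ for small $\varepsilon$.

\emph{Gluing.} Let $\psi(t)=\max\{t,0\}$ for $|t|\ge1/5$, and $\psi(t)=\frac54(t+\frac15)^2$ for $|t|\le1/5$. Then $\psi$ is convex and $C^1$, with $0\le\psi'\le1$. Define
\[
\zeta=g_1+\psi(g_2-g_1).
\]
The map $(x,y)\mapsto x+\psi(y-x)$ is convex, is non-decreasing in both arguments, and commutes with adding a constant to both. So $\zeta$ is strictly convex and $C^1$.

On $[0,1/2]$ we have $\zeta=g_1$. On $[1/2,1-\varepsilon)$ there are two possibilities. If $g_2-g_1\ge1/5$, then $\zeta=g_2$. By \eqref{eq:g1b}, this case includes all of $U$. Otherwise $\zeta\le g_1+1/5<f$. Therefore
\begin{equation}\label{eq:touch}
\zeta\le f\ \text{ on }[1/3,1-\varepsilon),\quad\text{with equality exactly on }U.
\end{equation}
The derivative $\zeta'(1)$ lies between $g_1'(1)$ and $g_2'(1)$, so it stays bounded as $\varepsilon\downarrow0$. For small $\varepsilon$, Lemma~\ref{lem:ext} then provides a symmetric $\varphi$ whose odds function on $(0,1]$ is $z=\varepsilon\zeta$.

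\emph{The prices.} Since $z_1<z(1)<1$, equation \eqref{eq:cross} gives $1/3<u_1<1/2$. By \eqref{eq:Rstar} and \eqref{eq:touch}, $R^*=1/\varepsilon$ and the set of optimal prices is $K$. The intersection price satisfies
\[
R(r_1)>\frac1{z(1/2)}=\frac1{\varepsilon g_1(1/2)}>\frac{2}{(1+4\eta)\varepsilon}>\Lambda R^*.
\]
By \eqref{eq:g1a}, $B(\eta)<1/\varepsilon$, whereas $B\ge1/\varepsilon$ on $[1/3,1)$. So every global minimizer of $B$ satisfies $u_2<1/3<u_1$, and hence $R(r_2)>R(r_1)$.
\end{proof}

\section{Conclusion and future research}\label{sec:concl}
The two-point reduction of \cite{KLV} solves nature's problem for every dispersion measure in Assumption~\ref{ass}. The seller's problem is less uniform. Under power deviation with $p>1$, the two-candidate rule is exact at all dispersion levels if and only if $p\le p^*$, and the intersection alone suffices if and only if $2\le p\le p^*$. For general dispersion measures the rule is a $2$-approximation and no better, and the optimal prices need not even form a finite set.

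Two questions seem natural. First, Theorem~\ref{thm:43} gives the worst loss of $r_1$ over all $p\ge2$, and we have not determined the worst loss for a fixed $p>p^*$. Second, one could ask how the two critical exponents change when the seller also knows a maximum valuation, as in \cite{EKL}.

\end{document}
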